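# Contracting internal models of least order for sinusoids with unknown frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a steady-state generator of order $n$ with unknown coefficients, the nonparametric learning regulator uses a linear generic internal model with $2n$ states and a learning law with $n$ more. We ask how many states are needed when the internal model may be nonlinear but must remain a contraction. If the coefficients lie in a known compact set of affine dimension $r$, then $n+r$ states suffice. The model is globally Lipschitz, its rate can be arbitrarily large, and no excitation is required. It is obtained by compressing the Hankel matrix of the signal through its matrix absolute value and applying Kirszbraun's extension theorem. For $m$ sinusoids with frequencies in a known interval, the least order of a Lipschitz contracting internal model is exactly $3m$. It becomes $4m$ if the dynamics must be differentiable, and no finite order suffices if the output map must be differentiable as well. For minimum-phase plants with unity relative degree, bounded positive input gain and a polynomial steady-state input, we obtain global regulation and input-to-state stability with at most $\lfloor 3n/2\rfloor$ controller states in place of $3n$.

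## I. Introduction

A regulator that rejects a persistent signal must contain a model of it [1], [2]. For a single control input and a known linear steady-state generator of order $n$, this model needs $n$ states. When the frequencies are unknown, the required order depends on how the uncertainty is handled.

Adaptive designs attach a parameter update to a canonical internal model [3], [4], [5]. In the related estimation problem for $m$ sinusoids, global convergence is possible with $3m$ states [6], or with $3m-1$ if the measurement is fed through to the estimate [7]. An update that stops when the signal vanishes has a continuum of equilibria. Such a scheme therefore cannot forget its initial condition at a rate independent of the signal.

The generic internal model of Marconi, Praly and Isidori [8] does have this forgetting property. It consists of a stable linear filter $\dot\eta=M\eta+Nu$ and a static map $\chi(\eta)$. Isidori, Marconi and Praly [9] used regression in place of adaptation to obtain semiglobal regulation for an unknown number of harmonics, so regulation without full excitation is already known to be possible. Building on [10], Wang, Guay, Chen and Braatz [11] expressed $\chi$ through an $n\times n$ Hankel matrix formed from a filter of order $2n$. They added $n$ states to solve the Hankel equation online, and proved global regulation when all modes are excited. The extensions to higher relative degree [12], [13] keep both the filter of order $2n$ and the excitation assumption. For $m$ sinusoids, the filter has $4m$ states and the regulator of [11] has $6m$, although the signal has only $3m$ parameters.

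Pachy, Andrieu, Bernard, Brivadis and Praly [14] showed that the linear filter of a Luenberger observer can be replaced by a nonlinear contraction. Their filters are smooth, and their order equals an order of differential observability, so this does not close the gap between $4m$ and $3m$.

We ask whether the extra states are necessary for a nonadaptive internal model. They are not: the gap is caused by differentiability. Our contributions are the following.

1. If the coefficients of the generator lie in a known compact set of affine dimension $r$, there is a globally Lipschitz contracting internal model of order $n+r$ (Theorem 1). For a polynomial generator with $q$ base frequencies, known to be close enough to nonresonant nominal values, order $n+q$ suffices (Theorem 2).
2. For the plants of [11], every such model gives a global regulator of the same order (Theorem 3). This at least halves the order in [11].
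3. For $m$ sinusoids with frequencies in a known interval, the least order is $3m$, and it is $4m$ among differentiable filters (Corollary 2). Order $3m$ remains necessary even when each frequency is known to take one of two values (Theorem 5).

The main new step is Lemma 2. It replaces the last $n$ filter coordinates by $r$ coordinates while almost preserving the distances between steady states and the time derivatives of their squares. The tools around it are classical: the high-gain Lyapunov equation [15], the Lipschitz continuity of the matrix absolute value [16], and Minty's use of Kirszbraun's theorem to extend monotone maps [17], [18].

Section II states the problem and the objectives. Section III constructs the internal model and the regulator, and Section IV proves the lower bounds. Section V determines the least orders for the signal classes in the two examples of [11]. Conclusions are drawn in Section VI.

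**Notation:** $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm, and $\operatorname{col}$ stacks its arguments. For a matrix $H$, let $|H|=(H^\top H)^{1/2}$. The imaginary unit is $\imath$, and $s_+=\max\{s,0\}$. When two objects $x,x'$ are compared, $\Delta x=x-x'$. The affine dimension of a set is the dimension of its affine hull. We use Kirszbraun's theorem [17] in this form: a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same Lipschitz constant.

## II. Problem Formulation and Objectives

### A. System models and problem formulation

As in [11], the plant and the exosystem are

$$
\begin{aligned}
\dot z&=f(z,y,\mu), & e&=y-h(v,w),\\
\dot y&=g(z,y,\mu)+b(z,y,\mu)u,\qquad & \dot v&=S(\sigma)v,
\end{aligned}\tag{1}
$$

with $z\in\mathbb R^{n_z}$ and $y,u,e\in\mathbb R$. The vectors $w$ and $\sigma$ are constant and unknown, and $\mu=\operatorname{col}(v,w,\sigma)$ evolves in a known compact invariant set $\mathbb M$. All functions are smooth, and $0<\underline b\le b\le\bar b$ for known constants $\underline b,\bar b$.

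**Problem 1.** Find a controller driven by $e$ such that, for every $\mu(0)\in\mathbb M$ and all initial states of the plant and controller, the closed-loop solution is bounded on $[0,\infty)$ and $e(t)\to0$.

### B. Standard assumptions

**Assumption 1.** There is a smooth $\mathbf z(\mu)$ with $\frac{\partial\mathbf z}{\partial v}S(\sigma)v=f(\mathbf z,h,\mu)$ on $\mathbb M$.

The corresponding steady-state input is

$$\mathbf u=b(\mathbf z,h,\mu)^{-1}\Big(\frac{\partial h}{\partial v}S(\sigma)v-g(\mathbf z,h,\mu)\Big).$$

**Assumption 2.** With $\bar z=z-\mathbf z$, there is a $C^1$ function $V_{\bar z}(\bar z)$ such that, for all $\mu\in\mathbb M$,

$$\underline\alpha(\|\bar z\|)\le V_{\bar z}\le\bar\alpha(\|\bar z\|),\qquad \dot V_{\bar z}\le-\alpha(\|\bar z\|)+\gamma(e).$$

Here $\underline\alpha,\bar\alpha,\alpha\in\mathcal K_\infty$, $\liminf_{s\to0^+}\alpha(s)/s^2>0$, and $\gamma$ is smooth and positive definite.

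For $a\in\mathbb R^n$, let $p_a(s)=s^n+a_ns^{n-1}+\dots+a_1$. Let $\Phi(a)$ be its companion matrix, with last row $-a^\top$, and let $\Gamma=[1,0,\dots,0]$. For $\mathbb A\subset\mathbb R^n$, write $\mathcal U(\mathbb A)$ for the set of real functions on $\mathbb R$ that are annihilated by $p_a(d/dt)$ for some $a\in\mathbb A$.

**Assumption 3.** There is a known compact set $\mathbb A\subset\mathbb R^n$ such that $\mathbf u(\mu(\cdot))\in\mathcal U(\mathbb A)$ for every $\mu(0)\in\mathbb M$.

**Remark 1.** Assumption 3 holds in the setting of [11], where $S(\sigma)$ has simple imaginary eigenvalues and $\mathbf u$ is polynomial in $v$. The roots of $p_a$ are then imaginary, so $p_a$ is even or odd. Hence the affine dimension of $\mathbb A$ is at most $\lfloor n/2\rfloor$. We do not assume that all modes are present in $\mathbf u$, which is Assumption 5 of [11].

### C. Contracting internal models

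**Definition 1.** A *contracting internal model* for $\mathbb A$, of order $n_0$ and rate $\lambda>0$, is a system

$$\dot\xi=F(\xi,u),\qquad \xi\in\mathbb R^{n_0},\tag{2}$$

with an output map $\chi(\xi)$, such that $F$ and $\chi$ are globally Lipschitz and:

1. $\Delta\xi^\top\big(F(\xi,u)-F(\xi',u)\big)\le-\lambda\|\Delta\xi\|^2$ for all $\xi,\xi',u$.
2. For each input $\mathbf u\in\mathcal U(\mathbb A)$, system (2) has a solution $\xi_{\mathbf u}$ on $\mathbb R$ with $\chi(\xi_{\mathbf u}(t))=\mathbf u(t)$ for all $t$. This solution is bounded whenever $\mathbf u$ is bounded.

Up to a linear change of coordinates, a linear generic internal model with Lipschitz $\chi$ is the case $F=M\xi+Nu$.

Two properties follow directly. Let $L$ be a Lipschitz constant of $F$.

*Property 1.* For bounded $\mathbf u,\mathbf u'\in\mathcal U(\mathbb A)$, the contraction inequality gives

$$\|\xi_{\mathbf u}(t)-\xi_{\mathbf u'}(t)\|\le L\int_{-\infty}^t e^{-\lambda(t-s)}|\mathbf u(s)-\mathbf u'(s)|\,ds .$$

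For the same reason, (2) has at most one bounded solution on $\mathbb R$ for a given input. Thus the steady state $\xi_0$ of the zero signal is constant.

*Property 2.* The point $\xi_{\mathbf u}(0)$ determines $\mathbf u$, because $\xi_{\mathbf u}$ solves the Lipschitz equation $\dot\xi=F(\xi,\chi(\xi))$.

### D. Objectives

**Objective 1.** Determine the least order of a contracting internal model, in particular for $m$ sinusoids with unknown frequencies.

**Objective 2.** Solve Problem 1 with a regulator whose only states are those of such a model.

## III. Contracting Internal Models for Nonlinear Robust Output Regulation

### A. Compression of the Hankel equation

For $\eta\in\mathbb R^{2n}$, let $\Theta(\eta)=[\eta_{i+j-1}]_{i,j=1}^n$ and $\eta^+=\operatorname{col}(\eta_{n+1},\dots,\eta_{2n})$. If $p_a(d/dt)\mathbf u=0$ and $\eta=\operatorname{col}(\mathbf u,\dot{\mathbf u},\dots,\mathbf u^{(2n-1)})$, then

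$$\eta^+=-\Theta(\eta)a,\qquad \frac{d}{dt}\Theta(\eta)=\Phi(a)\Theta(\eta).\tag{3}$$

The first identity is the Hankel equation of [10], [11]. The second holds because each column of $\Theta(\eta)$ lists the derivatives of order $0,\dots,n-1$ of a solution of the same differential equation.

If $a$ depends affinely on $\theta\in\mathbb R^r$, the unknown part of $\eta^+$ has the form $H\theta$ with $H\in\mathbb R^{n\times r}$. Storing $H\theta$ takes $n$ states. Storing $\theta$ takes $r$ states, but the signal does not determine $\theta$ when $H$ loses rank. We store $|H|\theta$, which takes $r$ states and is always determined by the signal. The next lemma controls this quantity uniformly across changes of rank.

**Lemma 1.** *Let $H(t),H'(t)\in\mathbb R^{n\times r}$ satisfy $\dot H=\Psi H$ and $\dot H'=\Psi'H'$ with constant $\Psi,\Psi'$. Then $|H|$ and $|H'|$ are smooth in $t$. For a constant $c$ depending only on $r$, and every constant $\vartheta\in\mathbb R^r$,*

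$$
\begin{aligned}
\big\||H|-|H'|\big\|&\le c\|\Delta H\|,\\
\Big\|\tfrac{d}{dt}|H|\vartheta\Big\|&\le c\|\Psi\|\,\|H\vartheta\|,\\
\Big\|\tfrac{d}{dt}\big(|H|-|H'|\big)\Big\|&\le c\big(\|\Psi\|\|\Delta H\|+\|\Delta\dot H\|\big).
\end{aligned}
$$

The proof is in Appendix A. The first inequality is known [16].

Let $(A,C)$ be a real observable single-output pair of order $2n$, with all eigenvalues of $A$ on the imaginary axis. Since $-A-\frac12I$ is Hurwitz, the equation

$$A^\top P+PA+P=C^\top C\tag{4}$$

has a positive definite solution. Write $P=R^\top R$ with $R$ upper triangular. Let $R_1\in\mathbb R^{n\times2n}$ be the first $n$ rows of $R$, and let $R_2\in\mathbb R^{n\times n}$ be its lower right block. Then $R_2$ is invertible and

$$\eta^\top P\eta=\|R_1\eta\|^2+\|R_2\eta^+\|^2.\tag{5}$$

**Lemma 2.** *Given $(A,C)$, $r$ and $\kappa>0$, there are $\varepsilon\in(0,1]$ and $c_0\ge1$ with the following property. Consider a family of pairs $(\eta,\theta)$, where $\eta:\mathbb R\to\mathbb R^{2n}$ is smooth and $\theta\in\mathbb R^r$ is constant with $\|\theta\|\le\varepsilon$. Suppose there are a linear map $\mathcal H:\mathbb R^{2n}\to\mathbb R^{n\times r}$ of norm at most $\kappa$ and a matrix $E$ of norm at most $\kappa\varepsilon$ such that:*

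- *(C1) $\eta^+=\mathcal H(\eta)\theta+E\eta$ for each member;*
- *(C2) for each member, $\frac{d}{dt}\mathcal H(\eta)=\Psi\mathcal H(\eta)$ for some constant $\Psi$ with $\|\Psi\|\le\kappa$;*
- *(C3) $\|\Delta\dot\eta-A\Delta\eta\|\le\kappa\varepsilon\|\Delta\eta\|$ for any two members.*

*Define $u=C\eta$ and*

$$\xi=\operatorname{col}\big(R_1\eta,\ |R_2\mathcal H(\eta)|\,\theta\big)\in\mathbb R^{n+r}.\tag{6}$$

*Then any two members satisfy*

$$\frac{d}{dt}\|\Delta\xi\|^2\le-\frac12\|\Delta\xi\|^2+|\Delta u|^2,\qquad \|\Delta\dot\xi\|\le c_0\|\Delta\xi\|,\tag{7}$$

$$|\Delta u|\le2\sqrt n\,\|\Delta\xi\|,\qquad \|\Delta\eta\|\le c_0\|\Delta\xi\|.\tag{8}$$

*Proof.* Below, $c$ denotes constants that depend only on $(A,C,r,\kappa)$. Put $H=R_2\mathcal H(\eta)$. By (C2), $\dot H=R_2\Psi R_2^{-1}H$, so Lemma 1 applies. By (C3) and the linearity of $\mathcal H$,

$$\|\Delta\dot\eta\|+\|\Delta H\|+\|\Delta\dot H\|\le c\|\Delta\eta\|.$$

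Use (C1) to split the two vectors that we want to compare:

$$
\begin{aligned}
R_2\Delta\eta^+&=\phi+\phi_0,&\quad \phi&=H\Delta\theta,&\quad \phi_0&=(\Delta H)\theta'+R_2E\Delta\eta,\\
\Delta(|H|\theta)&=\psi+\psi_0,& \psi&=|H|\Delta\theta,& \psi_0&=(|H|-|H'|)\theta'.
\end{aligned}
$$

The first and third inequalities of Lemma 1 give

$$\|\phi_0\|+\|\dot\phi_0\|+\|\psi_0\|+\|\dot\psi_0\|\le c\varepsilon\|\Delta\eta\|.\tag{9}$$

By the definition of $|H|$, we have $\|\psi(t)\|=\|\phi(t)\|$ for every $t$. Also, $\|\phi\|=\|R_2\Delta\eta^+-\phi_0\|\le c\|\Delta\eta\|$. From (C2) and the second inequality of Lemma 1, $\|\dot\phi\|+\|\dot\psi\|\le c\|\phi\|$. Therefore

$$\|\phi\|+\|\dot\phi\|+\|\psi\|+\|\dot\psi\|\le c\|\Delta\eta\|.\tag{10}$$

Let $V=\Delta\eta^\top P\Delta\eta$ and $D=\|\Delta\xi\|^2-V$. By (5) and (6), the terms $\|\psi\|^2$ and $\|\phi\|^2$ cancel in $D$, leaving

$$D=2\psi^\top\psi_0+\|\psi_0\|^2-2\phi^\top\phi_0-\|\phi_0\|^2.$$

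Thus (9) and (10) imply $|D|+|\dot D|\le c\varepsilon V$. From (4) and (C3),

$$\dot V\le-V+|\Delta u|^2+c\varepsilon V.$$

For small enough $\varepsilon$, it follows that

$$\tfrac34V\le\|\Delta\xi\|^2\le\tfrac54V,\qquad \frac{d}{dt}\|\Delta\xi\|^2\le-\tfrac34V+|\Delta u|^2 .$$

This proves the first inequality of (7) and the second of (8). The second inequality of (7) then follows from (9) and (10).

Finally, multiply (4) by $P^{-1}$ and take traces. Since $\operatorname{tr}A=0$, this gives $CP^{-1}C^\top=2n$. Hence $|\Delta u|^2\le2nV\le4n\|\Delta\xi\|^2$. ∎

### B. From the steady states to a global contraction

Inequalities (7) concern only the steady states. They are nevertheless enough to define a contraction on the whole space.

**Lemma 3.** *Consider a family of $C^1$ pairs $(\xi(\cdot),u(\cdot))$ that is closed under time shifts, and in which any two members satisfy (7). There is a globally Lipschitz $F$ such that every member solves $\dot\xi=F(\xi,u)$ and, for all $(\xi,u)$ and $(\xi',u')$,*

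$$2\Delta\xi^\top\big(F(\xi,u)-F(\xi',u')\big)\le-\tfrac14\|\Delta\xi\|^2+|\Delta u|^2.\tag{11}$$

*Proof.* Let $\tau=1/(4c_0^2)$. For any two members, (7) gives

$$\|\Delta\xi+\tau\Delta\dot\xi\|^2\le(1-\tau/4)\|\Delta\xi\|^2+\tau|\Delta u|^2.$$

The right side is the square of a Euclidean norm of $(\Delta\xi,\Delta u)$. Hence

$$G(\xi(0),u(0))=\xi(0)+\tau\dot\xi(0)$$

is well defined on the initial values of the family and is 1-Lipschitz for that norm. Extend $G$ by Kirszbraun's theorem, and set $F=(G-\xi)/\tau$. By shift invariance, every member solves $\dot\xi=F(\xi,u)$. At arbitrary points,

$$2\tau\Delta\xi^\top\Delta F=2\Delta\xi^\top\Delta G-2\|\Delta\xi\|^2\le\|\Delta G\|^2-\|\Delta\xi\|^2\le-\tfrac\tau4\|\Delta\xi\|^2+\tau|\Delta u|^2,$$

which is (11). ∎

**Theorem 1.** *Let $\mathbb A\subset\mathbb R^n$ be compact, with affine dimension $r$. For every sufficiently large $\lambda$, there is a contracting internal model for $\mathbb A$ of order $n+r$ and rate $\lambda$. If it is driven by $\mathbf u+\nu$, with $\mathbf u\in\mathcal U(\mathbb A)$ and $\nu$ measurable and locally bounded, then for all $t\ge0$,*

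$$\frac{|\chi(\xi(t))-\mathbf u(t)|}{2\sqrt n}\le\|\xi(t)-\xi_{\mathbf u}(t)\|\le e^{-\lambda t}\|\xi(0)-\xi_{\mathbf u}(0)\|+2\sup_{[0,t]}|\nu|.\tag{12}$$

*Proof.* Let $A$ be the upper shift matrix of order $2n$, let $C=[1,0,\dots,0]$, and let $\kappa=3\sqrt n$. Take $\varepsilon$ from Lemma 2. It depends only on $n$ and $r$.

Suppose first that $\|a\|\le\varepsilon$ on $\mathbb A$. Write the points of $\mathbb A$ as $a=a^0+B\theta$, where $B^\top B=I_r$ and $B^\top a^0=0$. Then $\|a^0\|\le\varepsilon$ and $\|\theta\|\le\varepsilon$.

Consider all pairs $(\eta,\theta)$ with $a\in\mathbb A$, $p_a(d/dt)\mathbf u=0$ and $\eta=\operatorname{col}(\mathbf u,\dots,\mathbf u^{(2n-1)})$. Since $\|\Theta(\eta)\|\le\sqrt n\|\eta\|$ and $\|\Phi(a)\|\le2$, identities (3) give (C1) and (C2) with

$$\mathcal H(\eta)=-\Theta(\eta)B,\qquad E\eta=-\Theta(\eta)a^0,\qquad \Psi=\Phi(a).$$

The only nonzero entry of $\Delta\dot\eta-A\Delta\eta$ is $\Delta\mathbf u^{(2n)}$. The function $\Delta\mathbf u$ is annihilated by $(p_ap_{a'})(d/dt)$. The nonleading coefficients of $p_ap_{a'}$ form a vector of norm at most $2\varepsilon+\sqrt n\varepsilon^2\le\kappa\varepsilon$. This proves (C3).

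Lemmas 2 and 3 now provide $F$ satisfying (11), with steady states $\xi_{\mathbf u}$ given by (6). By (8) and Kirszbraun's theorem, there is a $2\sqrt n$-Lipschitz map $\chi$ with $\chi(\xi_{\mathbf u})=\mathbf u$. A bounded solution of a linear equation with constant coefficients has bounded derivatives, so $\xi_{\mathbf u}$ is bounded when $\mathbf u$ is.

For a general $\mathbb A$, let $\ell=8\lambda$. The signal $\mathbf u(t/\ell)$ has coefficient vector $\operatorname{diag}(\ell^{-n},\dots,\ell^{-1})a$. This scaling preserves the affine dimension. It maps $\mathbb A$ into the ball of radius $\varepsilon$ once $\ell\ge\max\{1,\max_{\mathbb A}\|a\|/\varepsilon\}$. Construct $(F,\chi)$ for the scaled set. Then $(\ell F,\chi)$ is a contracting internal model for $\mathbb A$ with rate $\lambda$, and (11) gives

$$\frac{d}{dt}\|\xi-\xi_{\mathbf u}\|^2\le-2\lambda\|\xi-\xi_{\mathbf u}\|^2+8\lambda\nu^2.$$

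Integration yields (12). ∎

**Remark 2.** For one sinusoid of frequency $\omega$, the third state in (6) is $\omega^2\|R_2\operatorname{col}(\mathbf u,\dot{\mathbf u})\|$, in scaled time. The model thus stores the squared frequency multiplied by an amplitude. The gain from $\nu$ to the output error in (12) is at most $4\sqrt n$, however small the amplitudes or the frequency gaps are.

The coefficients can be recovered without further states.

**Corollary 1.** *For the model of Theorem 1, there is a globally Lipschitz map $T$ with $T(\xi_{\mathbf u})=\eta=\operatorname{col}(\mathbf u,\dots,\mathbf u^{(2n-1)})$. Let $\hat a(\xi)$ minimize $\|\Theta(T(\xi))a'+T(\xi)^+\|$ over $a'\in\mathbb A$. There is a constant $c$ such that, whenever $a\in\mathbb A$ and $p_a(d/dt)\mathbf u=0$,*

$$\|\Theta(\eta)(\hat a(\xi)-a)\|\le c\|\xi-\xi_{\mathbf u}\|.$$

*If $p_a$ has simple imaginary roots, all modes are present in $\mathbf u$, and $\nu=0$, then $\hat a\to a$ exponentially with rate $\lambda$.*

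*Proof.* The map $T$ comes from (8) and Kirszbraun's theorem, after undoing the time scaling. The residual $\Theta(\eta)a'+\eta^+$ is Lipschitz in $\eta$, uniformly in $a'\in\mathbb A$. At the true $\eta$ it equals $\Theta(\eta)(a'-a)$. Comparing the minimizer with the candidate $a'=a$ proves the bound. Under the last hypotheses, $\Theta(\eta(0))$ is nonsingular by its Vandermonde factorization. Hence $\Theta(\eta(t))=e^{\Phi(a)t}\Theta(\eta(0))$ has a bounded inverse. ∎

When $\mathbf u$ is polynomial in $v$, its frequencies are integer combinations of the $q$ base frequencies of the exosystem, and $q$ may be much smaller than $r$. For small uncertainty, Lemma 2 takes advantage of this.

**Theorem 2.** *Let $\mathcal J=-\mathcal J\subset\mathbb Z^q$ have $n$ elements, and let $a(\omega)$ be the coefficient vector of $\prod_{j\in\mathcal J}(s-\imath j^\top\omega)$. Suppose the numbers $j^\top\omega^0$, $j\in\mathcal J$, are distinct. Then, for some $\varepsilon>0$, the set $\mathbb A=\{a(\omega):\|\omega-\omega^0\|\le\varepsilon\}$ has a contracting internal model of order $n+q$.*

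*Proof.* Identify $\mathbb R^n$ with the vectors $x\in\mathbb C^{\mathcal J}$ that satisfy $x_{-j}=\overline{x_j}$. Let $(\Lambda(\omega)x)_j=\imath(j^\top\omega)x_j$ and $\Gamma_0x=\sum_jx_j$. The matrices $\Lambda(\omega)$ commute and are linear in $\omega$. For small $\varepsilon$ the frequencies remain distinct. Then $\mathcal U(\mathbb A)$ consists of the outputs $\Gamma_0x$ of $\dot x=\Lambda(\omega^0+\theta)x$ with $\|\theta\|\le\varepsilon$. Set

$$\eta=\operatorname{col}(x,\Lambda(\theta)x),\qquad A=\begin{bmatrix}\Lambda(\omega^0)&I\\0&\Lambda(\omega^0)\end{bmatrix},\qquad C=[\Gamma_0,\ 0].$$

Since $\Lambda(\omega^0)$ has simple eigenvalues, each eigenvector of $A$ has the form $\operatorname{col}(x,0)$ with $x$ a single mode. Hence $(A,C)$ is observable.

Conditions (C1) and (C2) hold with $\mathcal H(\eta)\vartheta=\Lambda(\vartheta)x$, $E=0$ and $\Psi=\Lambda(\omega^0+\theta)$. Moreover, $\dot\eta-A\eta=\operatorname{col}(0,\Lambda(\theta)^2x)$, and

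$$\Delta\big(\Lambda(\theta)^2x\big)=\Lambda(\theta+\theta')\Delta\eta^+-\Lambda(\theta)\Lambda(\theta')\Delta x .$$

This gives (C3). The constant $\kappa$ can be chosen independently of $\varepsilon\le1$. We obtain $F$ and $\chi$ from Lemmas 2 and 3 as before. ∎

### C. A global regulator of the same order

The analysis in [11] uses the coordinate $\eta-Ne/b$ to remove the control from the filter equation. This is unavailable here, because $F$ need not be affine in $u$. We instead modify the output map away from the steady states. Write $\bar\xi=\xi-\xi_{\mathbf u}$.

**Lemma 4.** *Let $(F,\chi)$ be a contracting internal model for a compact set $\mathbb A$, and let $\epsilon>0$. There are globally Lipschitz maps $\chi_1,\chi_2$ and a constant $c_\epsilon$ such that:*

1. *$\chi_1+\chi_2=\chi$ at every steady-state point $\xi_{\mathbf u}(t)$;*
2. *$\chi_2$ is $\epsilon$-Lipschitz;*
3. *along every solution of (2), for every $\mathbf u\in\mathcal U(\mathbb A)$ and almost all $t$,*
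$$\Big|\frac{d}{dt}\big(\chi_1(\xi)-\chi_1(\xi_{\mathbf u})\big)\Big|\le c_\epsilon\big(\|\bar\xi\|+|u-\mathbf u|\big).$$

The proof is in Appendix B.

**Theorem 3.** *Under Assumptions 1–3, let $(F,\chi)$ be any contracting internal model for $\mathbb A$. There are a globally Lipschitz map $\hat\chi$, a smooth function $\rho\ge1$ and a number $k^*$ such that, for every $k\ge k^*$, the regulator*

$$\dot\xi=F(\xi,u),\qquad u=-k\rho(e)e+\hat\chi(\xi)\tag{13}$$

*solves Problem 1. If the plant receives $u+\nu$, then the error $(\bar z,e,\bar\xi)$ is input-to-state stable with respect to $\nu$, uniformly in $\mu(0)\in\mathbb M$.*

*Proof.* The tracking error satisfies

$$\dot e=b\,(u-\mathbf u+d+\nu),\qquad d=\mathbf u+\frac{g(z,y,\mu)-\frac{\partial h}{\partial v}S(\sigma)v}{b(z,y,\mu)}.$$

The function $d$ is smooth in $(\bar z,e,\mu)$ and vanishes at $(\bar z,e)=0$. Since $\mathbb M$ is compact, there are continuous $\gamma_1,\gamma_2\ge0$ with

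$$\|\bar z\|^2+2\bar bd^2\le\gamma_1(\|\bar z\|)\|\bar z\|^2+\gamma_2(e)e^2.$$

We change the supply rate as in [19]. By Assumption 2, there is a continuous, positive, nondecreasing $\varkappa$ with $\varkappa(\underline\alpha(s))\alpha(s)\ge2\gamma_1(s)s^2$. Let $V_z=\int_0^{V_{\bar z}}\varkappa(s)ds$. Treating the cases $\alpha(\|\bar z\|)\ge2\gamma(e)$ and $\alpha(\|\bar z\|)<2\gamma(e)$ separately gives

$$\dot V_z\le-\tfrac12\varkappa(V_{\bar z})\alpha(\|\bar z\|)+\varkappa\big(\bar\alpha\circ\alpha^{-1}(2\gamma(e))\big)\gamma(e).$$

Since $\gamma(e)=O(e^2)$ near zero, there is a continuous $\hat\gamma\ge0$ such that

$$\dot V_z\le-\|\bar z\|^2-2\bar bd^2+\hat\gamma(e)e^2.\tag{14}$$

Choose $\rho\ge1$ smooth, even and nondecreasing on $[0,\infty)$, with $\rho^2\ge1+\hat\gamma$. The derivative of $\beta(e)=k\rho(e)e$ is then at least $k$.

Let $c_1=\underline b\lambda/(8L^2)$. Fix $\epsilon>0$ with $\epsilon\le\lambda/(4L)$ and $4\bar b\epsilon^2\le c_1\lambda$. Apply Lemma 4, and put

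$$\hat\chi=\chi_1+\chi_2,\qquad \delta_i=\chi_i(\xi)-\chi_i(\xi_{\mathbf u}),\qquad \zeta=\delta_1-\beta(e).$$

Then $u-\mathbf u=\zeta+\delta_2$ and $|\delta_2|\le\epsilon\|\bar\xi\|$. The contraction inequality gives

$$\frac{d}{dt}\|\bar\xi\|^2\le-2\lambda\|\bar\xi\|^2+2L\|\bar\xi\|\big(|\zeta|+\epsilon\|\bar\xi\|\big)\le-\lambda\|\bar\xi\|^2+\frac{2L^2}{\lambda}\zeta^2.\tag{15}$$

Next, define

$$e_0=\beta^{-1}(\delta_1),\qquad W=\int_{e_0}^e\big(\beta(s)-\delta_1\big)ds.$$

The lower bound on the derivative of $\beta$ implies

$$|e_0|\le\frac{|\delta_1|}{k},\qquad|e-e_0|\le\frac{|\zeta|}{k},\qquad\frac k2(e-e_0)^2\le W\le\frac{\zeta^2}{k}.\tag{16}$$

By Lemma 4 and Young's inequality, for almost all $t$,

$$
\begin{aligned}
\dot W&=-b\zeta(\zeta+\delta_2+d+\nu)-(e-e_0)\dot\delta_1\\
&\le-\frac{\underline b}{2}\zeta^2+2\bar b\big(\epsilon^2\|\bar\xi\|^2+d^2+\nu^2\big)+\frac{c_2}{k}\big(\zeta^2+\|\bar\xi\|^2\big),
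\end{aligned}
$$

where $c_2$ does not depend on $k$. Adding $c_1$ times (15) gives

$$\frac{d}{dt}\big(W+c_1\|\bar\xi\|^2\big)\le-\Big(\frac{\underline b}{4}-\frac{c_2}{k}\Big)\zeta^2-\Big(\frac{c_1\lambda}{2}-\frac{c_2}{k}\Big)\|\bar\xi\|^2+2\bar b(d^2+\nu^2).$$

We have $\beta(e)^2\le2\zeta^2+2\delta_1^2$, and $\chi_1$ is Lipschitz. For all large $k$, the first two terms on the right are therefore at most $-c_3(\beta(e)^2+\|\bar\xi\|^2)$, with $c_3>0$ independent of $k$. Choose $k^*$ so that this holds and $c_3(k^*)^2\ge1$. By (14), the function $U=V_z+W+c_1\|\bar\xi\|^2$ satisfies

$$\dot U\le-\|\bar z\|^2-e^2-c_3\|\bar\xi\|^2+2\bar b\nu^2.$$

By (16), $U$ lies between two $\mathcal K_\infty$ functions of $\|\operatorname{col}(\bar z,e,\bar\xi)\|$ that do not depend on $t$ or $\mu(0)$. This proves uniform input-to-state stability. The steady states $\mathbf z$, $h$ and $\xi_{\mathbf u}$ are bounded, so taking $\nu=0$ solves Problem 1. ∎

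By Remark 1 and Theorem 1, the regulator (13) can be chosen with at most $\lfloor3n/2\rfloor$ states in the setting of [11]. This achieves Objective 2.

## IV. Lower Bounds on the Order

### A. Arbitrary regulators

The first bound is a dimension count. It covers adaptive regulators with locally Lipschitz right-hand sides as well.

**Theorem 4.** *Let $\mathbb A_0\subset\mathbb R^n$ be homeomorphic to a closed ball of dimension $n_a$, and suppose $p_a$ has simple imaginary roots for each $a\in\mathbb A_0$. Consider the plant*

$$\dot y=u-\Gamma v,\qquad e=y,\qquad\dot v=\Phi(a)v,$$

*and a locally Lipschitz regulator $\dot\xi=F_c(\xi,e)$, $u=H_c(\xi,e)$ of order $n_0$. Suppose that, for each $a\in\mathbb A_0$ and $\|v(0)\|\le1$, some closed-loop solution is bounded and has $e(t)\to0$. Then $n_0\ge n+n_a$. The same bound holds for every contracting internal model for $\mathbb A_0$.*

*Proof.* Fix $(v(0),a)$. Since $v$ is almost periodic, the $\omega$-limit set of the given solution contains a point $(v(0),0,\xi^0)$. This set is invariant and lies in $\{y=0\}$. Hence the solution of $\dot\xi=F_c(\xi,0)$ starting at $\xi^0$ satisfies $H_c(\xi(t),0)=\Gamma v(t)$.

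Choose $\tau>0$ so that all roots of all $p_a$, $a\in\mathbb A_0$, have modulus less than $\pi/\tau$. The map

$$\xi^0\mapsto\big(H_c(\xi(j\tau),0)\big)_{j=0}^{2n-1}$$

is locally Lipschitz on an open subset of $\mathbb R^{n_0}$. Its image therefore has Hausdorff dimension at most $n_0$.

The image contains all the sample vectors $(\Gamma v(j\tau))_{j=0}^{2n-1}$. These samples determine the signal, because the difference of two signals has at most $2n$ exponential terms with distinct Vandermonde nodes. On the nonempty open set of pairs $(v(0),a)$ for which all modes are present, the signal determines the pair. Thus the image contains a homeomorphic copy of a closed ball of dimension $n+n_a$. Hausdorff dimension is at least topological dimension [20, Ch. VII], so $n_0\ge n+n_a$.

For a contracting internal model, apply the same sampling argument to $\dot\xi=F(\xi,\chi(\xi))$ with output $\chi$. ∎

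### B. Finitely many possible frequencies

A dimension count gives only $n_0\ge n$ when $\mathbb A$ is finite. Even so, the order $n+r$ of Theorem 1 can be necessary for a finite set.

**Theorem 5.** *Let $\omega_1,\omega_1',\dots,\omega_m,\omega_m'$ be distinct positive numbers. Let $\mathbb A$ consist of the coefficient vectors of the $2^m$ polynomials $\prod_{i=1}^m(s^2+\varpi_i^2)$ with $\varpi_i\in\{\omega_i,\omega_i'\}$. The least order of a contracting internal model for $\mathbb A$ is $3m$.*

*Proof.* Theorem 1 gives the upper bound. The lower bound is an argument of van Kampen–Flores type [21]. For $(c,s)\in\mathbb C\times\mathbb R$, define

$$u_i[c,s](t)=(|c|-s_+)_+\operatorname{Re}\Big(\frac{c}{|c|}e^{\imath\omega_it}\Big)+(s-|c|)_+\cos\omega_i't,$$

where the first term is zero if $c=0$. This signal depends continuously on $(c,s)$ in the supremum norm, and at most one of its two terms is nonzero.

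We claim that $u_i[c,s]=u_i[-c,-s]$ forces $(c,s)=0$. By symmetry, assume $s\ge0$. Then $u_i[-c,-s]=-\operatorname{Re}(ce^{\imath\omega_it})$. The complex amplitude of $u_i[c,s]$ at $\omega_i$ is a nonnegative multiple of $c$, so $c=0$. Comparing the amplitudes at $\omega_i'$ then gives $s=0$.

For $x=(c_i,s_i)_{i=1}^m$ on the unit sphere of $\mathbb R^{3m}$, let $\mathbf u[x]=\sum_iu_i[c_i,s_i]$. This signal belongs to $\mathcal U(\mathbb A)$. The frequencies are distinct, so the claim gives $\mathbf u[x]\ne\mathbf u[-x]$. By Properties 1 and 2, the map $x\mapsto\xi_{\mathbf u[x]}(0)$ is continuous and identifies no antipodal points. The Borsuk–Ulam theorem states that every continuous map from this sphere to $\mathbb R^{3m-1}$ identifies some antipodal pair. Hence $n_0\ge3m$. ∎

### C. Differentiable internal models

The next result shows that the nonsmoothness of our construction cannot be avoided.

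**Theorem 6.** *Let $(F,\chi)$ be a contracting internal model for $\mathbb A$ of order $n_0$, with $F$ differentiable at the rest point $(\xi_0,0)$. Let $\mathbb A_s$ be the set of $a\in\mathbb A$ for which $p_a$ has simple imaginary roots.*

1. *If $p_a$ and $p_{a'}$ are coprime for some $a,a'\in\mathbb A_s$, then $n_0\ge2n$.*
2. *If $\chi$ is differentiable at $\xi_0$, then $n_0$ is at least the total number of distinct roots of the polynomials $p_a$, $a\in\mathbb A_s$.*

*Proof.* Let $M$ and $N$ be the partial derivatives of $F$ at $(\xi_0,0)$. The contraction inequality gives $M+M^\top\le-2\lambda I$. For a trigonometric polynomial $\varrho$, set

$$\mathcal L\varrho=\int_{-\infty}^0e^{-Ms}N\varrho(s)\,ds.$$

Integration by parts gives

$$\mathcal L\dot\varrho=M\mathcal L\varrho+N\varrho(0).\tag{17}$$

Let $\mathbf u\in\mathcal U(\mathbb A_s)$. By Property 1, $x_\epsilon=(\xi_{\epsilon\mathbf u}-\xi_0)/\epsilon$ is bounded uniformly in $t$ and $\epsilon>0$. It therefore satisfies $\dot x_\epsilon=Mx_\epsilon+N\mathbf u+o(1)$ as $\epsilon\to0$, uniformly in $t$. Hence $x_\epsilon(0)\to\mathcal L\mathbf u$. Since $\chi$ is Lipschitz and $\chi(\xi_{\epsilon\mathbf u}(0))=\epsilon\mathbf u(0)$,

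$$|\mathbf u(0)-\mathbf u'(0)|\le c\|\mathcal L(\mathbf u-\mathbf u')\|,\qquad\mathbf u,\mathbf u'\in\mathcal U(\mathbb A_s).\tag{18}$$

For the first statement, let $\mathcal V=\mathcal U(\{a\})+\mathcal U(\{a'\})$. This space has dimension $2n$ and is closed under differentiation. If $\varrho\in\mathcal V$ and $\mathcal L\varrho=0$, then (18) gives $\varrho(0)=0$, and (17) gives $\mathcal L\dot\varrho=0$. By induction, all derivatives of $\varrho$ vanish at zero, so $\varrho=0$. Thus $\mathcal L$ is injective on $\mathcal V$, and $n_0\ge2n$.

For the second statement, passing to the limit gives $\mathbf u(0)=D\chi(\xi_0)\mathcal L\mathbf u$. By linearity, this holds on the whole span of $\mathcal U(\mathbb A_s)$. The same induction shows that $\mathcal L$ is injective on that span. ∎

We can now complete Objective 1. Fix $0<\underline\omega<\bar\omega$. Let $\mathbb A_m$ be the set of coefficient vectors of $\prod_{i=1}^m(s^2+\omega_i^2)$ with all $\omega_i\in[\underline\omega,\bar\omega]$.

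**Corollary 2.** *The least order of a contracting internal model for $\mathbb A_m$ is as follows.*

| Additional requirement | Least order |
|---|---|
| None | $3m$ |
| $F$ differentiable, or $F$ linear | $4m$ |
| $F$ and $\chi$ both differentiable | no finite order |

*Proof.* Here $n=2m$ and $r=m$. The first row follows from Theorems 1 and 5. The last row, and the lower bound in the second row, follow from Theorem 6.

For the remaining upper bound we use the filter of [10], [11]; see also [9]. Let $M$ be the companion matrix of a Hurwitz polynomial $p_M$ of degree $2n$, and let $N=\operatorname{col}(0,\dots,0,1)$. The operator $p_M(d/dt)$ is invertible on $\mathcal U(\{a\})$ and on its subspace of bounded signals. Write $\mathbf u=p_M(d/dt)\upsilon$ with $\upsilon\in\mathcal U(\{a\})$. Then $\eta=\operatorname{col}(\upsilon,\dots,\upsilon^{(2n-1)})$ solves $\dot\eta=M\eta+N\mathbf u$. For two signals,

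$$\Delta\mathbf u=(p_M-p_ap_{a'})(d/dt)\,\Delta\upsilon.$$

This polynomial has degree less than $2n$ and uniformly bounded coefficients. Hence $|\Delta\mathbf u|\le c\|\Delta\eta\|$, and a globally Lipschitz $\chi$ exists. A linear change of coordinates makes the filter contracting in the Euclidean norm. ∎

## V. Examples

### A. Example 1: The generator of the controlled Lorenz system

In Example 1 of [11], the steady-state generator has frequencies $\sigma$ and $3\sigma$, so that $a=\operatorname{col}(9\sigma^4,0,10\sigma^2,0)$. Its filter and learning law have 12 states. Let $\sigma\in[\sigma_1,\sigma_2]$ with $0<\sigma_1<\sigma_2$. Then $n=4$ and $r=2$, so Theorem 1 gives a contracting internal model with 6 states.

If the interval lies in a small enough neighborhood of a given nominal frequency, the least order is 5. This follows from Theorem 2 with $\mathcal J=\{\pm1,\pm3\}$ and Theorem 4 with $n_a=1$.

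If $\sigma_2>3\sigma_1$, the least order is 6, although the signals still have five parameters. To prove this, choose $\sigma_0\in(\sigma_1,\sigma_2/3)$. On a small neighborhood of $(0,1,\sigma_0)$ in $\mathbb C^2\times\mathbb R$, consider the map

$$(c_1,c_3,\sigma)\mapsto\xi_{\mathbf u}(0),\qquad\mathbf u=\operatorname{Re}\big(c_1e^{\imath\sigma t}+c_3e^{3\imath\sigma t}\big).$$

It is continuous by Property 1 and dominated convergence. It is injective by Property 2. If $n_0\le5$, invariance of domain shows that $n_0=5$ and that the image is open.

The signal $\cos3\sigma_0t+\delta\cos9\sigma_0t$ also belongs to the class, with base frequency $3\sigma_0$. For small $\delta\ne0$, its steady state at time zero lies in that open image. Property 2 then identifies it with one of the signals above. None of them contains the frequency $9\sigma_0$, which is a contradiction.

These lower bounds concern the full output class of the generator, in which the two amplitudes vary freely.

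### B. Example 2: The road profile of the quarter-car suspension

In Example 2 of [11], the road signal is a sum of two sinusoids, and the estimator has 12 states. If an interval containing the frequencies is known, Corollary 2 shows that the least order of a contracting internal model is 6, while a linear one needs 8. If both amplitudes are nonzero and the frequencies are distinct, Corollary 1 recovers $\omega_1^2+\omega_2^2$ and $\omega_1^2\omega_2^2$ from the six states at any prescribed exponential rate. The estimator in [11] has the advantage that it needs no frequency bound.

## VI. Conclusion

A steady-state generator of order $n$, with coefficients in a known compact set of affine dimension $r$, has a Lipschitz contracting internal model of order $n+r$. For the minimum-phase plants of unity relative degree considered here, the same states suffice for global regulation and input-to-state stability. For $m$ sinusoids in a known frequency interval, the resulting order $3m$ is the least possible, and differentiability of the filter costs exactly $m$ more states.

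The steady-state coordinates (6) are explicit, but $F$ and $\chi$ are defined by Lipschitz extension. The formula in [22] expresses such extensions through a convex envelope; we have not studied their numerical evaluation. For curved coefficient sets, Example 1 shows that the least order depends on global coincidences among the frequencies. We have not determined it for every such set.

## VII. Appendix

### A. Proof of Lemma 1

For $\delta>0$, the map $\Sigma(H)=(H^\top H+\delta^2I)^{1/2}$ is smooth on $\mathbb R^{n\times r}$. We prove bounds that are independent of $\delta$.

At a given $H$, choose orthonormal eigenvectors $b_i$ of $\Sigma$, with eigenvalues $s_i>0$. Then $\|Hb_i\|\le s_i$. All matrix entries below refer to this basis.

The derivative $Y=D\Sigma(H)[K]$ solves $\Sigma Y+Y\Sigma=K^\top H+H^\top K$. Therefore $(s_i+s_j)|Y_{ij}|\le(s_i+s_j)\|K\|$, and

$$\|D\Sigma(H)[K]\|\le r\|K\|.\tag{19}$$

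Fix $\Psi$, and put $Q=\Psi+\Psi^\top$. The symmetric matrix $X(H)=D\Sigma(H)[\Psi H]$ solves

$$\Sigma X+X\Sigma=H^\top QH.\tag{20}$$

Hence $|X_{ij}|\le\|Q\|s_is_j/(s_i+s_j)\le\|Q\|s_j$, which gives

$$\|X\vartheta\|\le r\|Q\|\,\|\Sigma\vartheta\|.\tag{21}$$

Differentiate (20) in the direction $K$. The matrix $Z=DX(H)[K]$ satisfies

$$\Sigma Z+Z\Sigma=K^\top QH+H^\top QK-YX-XY.$$

By (19), (21) and the symmetry of $X$, entry $(i,j)$ of the right side has modulus at most $(1+r^2)\|Q\|\|K\|(s_i+s_j)$. Thus $|Z_{ij}|\le(1+r^2)\|Q\|\|K\|$. Integrating along a segment gives

$$\|X(H)-X(H')\|\le2r(1+r^2)\|\Psi\|\|\Delta H\|.\tag{22}$$

Along the two given trajectories,

$$\frac{d}{dt}\big(\Sigma(H)-\Sigma(H')\big)=X(H)-X(H')+D\Sigma(H')\big[\Delta\dot H-\Psi\Delta H\big].$$

Together with (19), (21) and (22), this proves the three inequalities with $\Sigma$ in place of $|\cdot|$, and with $\|\Sigma\vartheta\|$ in place of $\|H\vartheta\|$.

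It remains to let $\delta\to0$. The kernel of $H(t)=e^{\Psi t}H(0)$ does not depend on $t$. On this kernel, $\Sigma=\delta I$. On its orthogonal complement, $H^\top H$ is positive definite, so $\Sigma$ is jointly smooth in $(t,\delta)$, including at $\delta=0$. Hence $|H(t)|$ is smooth, and $\Sigma(H(t))$ converges to it together with its time derivative. The same holds for $H'$. ∎

### B. Proof of Lemma 4

Let $\varphi_s$ be the flow of the globally Lipschitz field $F_0(\xi)=F(\xi,\chi(\xi))$. For $\tau\in(0,1]$, define the globally Lipschitz functions

$$\chi_1(\xi)=\frac1\tau\int_0^\tau\chi(\varphi_s(\xi))\,ds,\qquad\chi_3(\xi)=\frac{\chi(\varphi_\tau(\xi))-\chi(\xi)}{\tau}.$$

Take two steady-state points $\xi,\xi'$, and let $\varrho(s)=\chi(\varphi_s(\xi))-\chi(\varphi_s(\xi'))$. Gronwall's inequality gives $\max_{[0,1]}|\varrho|\le c\|\Delta\xi\|$.

The function $\varrho$ is annihilated by $(p_ap_{a'})(d/dt)$ for some $a,a'\in\mathbb A$. All such functions satisfy $\max_{[0,1]}|\dot\varrho|\le c\max_{[0,1]}|\varrho|$ with one constant $c$. Indeed, both maxima are continuous in $(a,a')$ and in the initial data. The second is positive on the compact set where $a,a'\in\mathbb A$ and the initial data have unit norm.

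It follows that

$$|\Delta(\chi-\chi_1)|=\Big|\varrho(0)-\frac1\tau\int_0^\tau\varrho(s)\,ds\Big|\le c\tau\|\Delta\xi\|,$$

with $c$ independent of $\tau$. Choose $\tau$ with $c\tau\le\epsilon$. Let $\chi_2$ be an $\epsilon$-Lipschitz extension of $\chi-\chi_1$ from the steady-state points. This proves the first two statements.

By construction, $\frac{d}{ds}\chi_1(\varphi_s(\xi))\big|_{s=0}=\chi_3(\xi)$ at every $\xi$. Since $\chi_1$ is Lipschitz, every solution of (2) satisfies, for almost all $t$,

$$\Big|\frac{d}{dt}\chi_1(\xi)-\chi_3(\xi)\Big|\le c\|F(\xi,u)-F_0(\xi)\|\le cL|u-\chi(\xi)|\le c'\big(|u-\mathbf u|+\|\bar\xi\|\big).$$

Along a steady state, $\frac{d}{dt}\chi_1(\xi_{\mathbf u})=\chi_3(\xi_{\mathbf u})$. Subtracting, and using the Lipschitz continuity of $\chi_3$, proves the third statement. ∎
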